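\documentclass{scrartcl}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp exponential rates for the ordinary differential equation of discrete entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hiew, Nenna and Pass showed that the potentials of discrete entropic optimal transport solve a well-posed ordinary differential equation (ODE). We determine how regular its solution is in the worst case over all discrete marginals and all costs with values in $[0,1]$. As the regularization parameter $\eta$ tends to $0$, the smallest possible radius of convergence of the Taylor series at the final time of the ODE has exact order $e^{-1/(3\eta)}$ for two marginals, and $e^{-3/(4\eta)}$ for any fixed number $n\geq3$ of marginals. We also find the exact worst case order of each derivative of the potentials, and the exponential growth rate of the higher derivatives of the plan and of the optimal cost. Under a martingale constraint there is no uniform positive radius, even at the fully regularized limit and for marginals with two and three atoms.
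\end{abstract}

\section{Introduction}

Let $\mu^1,\dots,\mu^n$ be probability measures with finite supports $X^1,\dots,X^n$, and let $c$ be a cost function on $X=X^1\times\dots\times X^n$. The entropic optimal transport problem asks for the measure $\ga$ on $X$ with these marginals which minimizes
\begin{equation}\label{primal}
\ep\int_X c\,d\ga+\eta H_{\otimes_i\mu^i}(\ga),
\end{equation}
where $H$ is the relative entropy. The problem at $\ep=1$ is the one usually solved with the Sinkhorn algorithm \cite{Cut}, and at $\ep=0$ the minimizer is product measure. Hiew, Nenna and Pass \cite{HNP} connect the two by an ODE in $\ep$ for the dual potentials, which they integrate with a fourth order Runge--Kutta scheme. They also use it to differentiate the optimal cost at $\ep=0$, with a view to Taylor expansions of any order, and they allow extra linear constraints such as the martingale condition. Related equations appear in \cite{CSM,NP,NOP}.

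The well-posedness proof in \cite{HNP} rests on compactness. It does not say how large the derivatives of the solution can be, and these control both the accuracy of a numerical step and the range of a Taylor expansion. Here we find the best bounds which hold for all discrete marginals and all costs with values in $[0,1]$. The minimizer of \eqref{primal} depends only on $\tau=\ep/\eta$. Write $F(\tau)$ for the sum of the potentials and $P(\tau)$ for the optimal cost, both divided by $\eta$, and set
\begin{equation}\label{L}
L=L_n(T)=\frac{e^{\theta_nT}}{T},\qquad \theta_2=\frac13,\qquad \theta_n=\frac34\quad\text{for }n\geq3 .
\end{equation}
Theorems \ref{upper} and \ref{lower} show that for fixed $n\geq2$ and $k\geq1$, as $T\to\infty$,
\[
\inf\,(\text{radius of convergence of $P$ at $T$})\asymp L^{-1},\qquad \sup\|F^{(k)}(T)\|_\infty\asymp L^k,
\]
\[
T^{-2}L^{k-1}\lesssim\sup|P^{(k+1)}(T)|\leq\sup\|\ga^{(k)}(T)\|_1\lesssim L^{k-1}.
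\]
The extrema are taken over all such problems without extra constraints, with no restriction on the number of atoms. In the variable $\ep$, the worst case radius at $\ep=1$ is therefore of order $e^{-\theta_n/\eta}$. One consequence is that, on some problems, polynomial steps of a fixed degree must be exponentially short to follow the potentials (Corollary \ref{steps}).

A second result concerns the linearly constrained variants. For martingale transport no bound of this kind exists: the radius of convergence can be arbitrarily small at any prescribed $T\geq0$ (Theorem \ref{mart}). This includes the expansion around $\ep=0$ suggested in \cite{HNP}.

Analyticity of the two marginal cost in the regularization parameter was proved by Carlier, Pegon and Tamanini \cite[Theorem 2.1]{CPT}, adapting \cite{CL}; see also \cite[Section 8.10]{Pey}. Their argument gives no radius. The contraction property of the Sinkhorn iteration \cite{FL} yields $\|F'(T)\|_\infty\lesssim e^{T}$ for two marginals. The closest quantitative result we know in the complex domain is due to Barvinok \cite[Theorem 1.2]{Bar}. It shows that the permanent of a square matrix $e^{-\tau c}$, whose logarithm is a finite particle analogue of the entropic cost, has no zeros within a distance of order $Te^{-2T}$ of $T$. Its version for $n\geq3$ \cite[Theorem 3.4]{Bar} applies only to a bounded range of $T$. We know of no earlier matching lower bounds. Bounds of a different nature hold if the constants may depend on the number of atoms \cite{Ste}, or under geometric assumptions on the data \cite{Del}.

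Our proofs start from the fact that the ODE is a weighted least squares projection. An energy estimate bounds this projection at the rate $e^{T/2}$ in a mean square sense, and the true exponents in the maximum norm lie on either side of $1/2$. We obtain them by testing the equation on level sets, in the spirit of Stampacchia \cite{Sta}. The examples are a long chain for two marginals and a chain of repeated doublings for three. Doubling inside a three-way table is a device that we take from De Loera and Onn \cite{DO}.

Section 2 fixes notation. Section 3 bounds the right hand side of the ODE, and Section 4 deduces the bounds on the radius and on all derivatives. Section 5 contains the two marginal, multi-marginal and martingale examples.

\section{Entropic optimal transport and its ODE}

\subsection{The discrete regularized problem}

Throughout, $0\leq c\leq1$. This can always be arranged by adding a constant to $c$ and rescaling $\eta$. Let $\A$ be the space of functions $g(x)=\sum_i g^i(x^i)$ on $X$, and let $b(g)=\sum_i\int g^id\mu^i$. The marginal constraints say that $\sum_Xg\ga=b(g)$ for all $g\in\A$. Extra linear constraints are covered by enlarging $\A$ and extending $b$; they are absent in Sections 3 and 4.

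The logarithm of $\otimes_i\mu^i$ belongs to $\A$. Hence, up to an additive constant independent of $\tau$, the minimum of \eqref{primal} divided by $\eta$ is
\[
P(\tau)=\min\Big\{\sum_X(\tau c+\log\ga)\ga\ :\ \ga\geq0,\ \ \sum_Xg\ga=b(g)\ \ \forall g\in\A\Big\}.
\]
We use the following standard form of duality \cite{CSM,HNP}. Suppose that some feasible $\ga$ is strictly positive, as is always the case without extra constraints. Then for each real $\tau$ there is exactly one $F=F(\tau)\in\A$ such that
\begin{equation}\label{opt}
\sum_X g\,e^{F-\tau c}=b(g)\qquad\forall g\in\A .
\end{equation}
The minimizer is $\ga(\tau)=e^{F-\tau c}$, and $P(\tau)=b(F(\tau))$. We call $F$ the \emph{potential}. In the notation of \cite{HNP}, it is $A\varphi/\eta+\log\otimes_i\mu^i$.

\subsection{Formulation of the ODE}

By the implicit function theorem, $F$ and $P$ are real analytic on $\R$. Differentiating \eqref{opt} gives the ODE of \cite[Theorem 3.2]{HNP} in the form
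\begin{equation}\label{ode}
\sum_X g\,(F'-c)\,e^{F-\tau c}=0\qquad\forall g\in\A .
\end{equation}
Thus $F'$ is the orthogonal projection of $c$ onto $\A$ in $L^2(\ga)$. Taking $g=1$ shows that $P'=b(F')=\sum_Xc\ga$.

We will also consider \eqref{opt} for complex $\tau$, with $F$ and $g$ in the complexification $\A_{\mathbb C}$. By the \emph{radius} of a problem at $T\in\R$ we mean the radius of convergence of the Taylor series of $P$ at $T$.

\section{Bounds on the right hand side of the ODE}

For $F\in\A$, the measure $e^F$ is a product measure. We therefore study the following setting, which contains \eqref{ode} and leaves some room for complex parameters. Let $\E$ and $\Pb$ refer to a positive product probability measure on $X$. Let $t>0$, and let $\ell,w:X\to\R$ and $f\in\A$ satisfy
\begin{equation}\label{wls}
0\leq\ell\leq t,\qquad \tfrac12e^{-\ell}\leq w\leq e^{-\ell},\qquad \E[w(f-\ell)g]=0\quad\forall g\in\A .
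\end{equation}

\subsection{Two marginals}

\begin{lemma}\label{two}
If $n=2$, then \eqref{wls} implies $\|f\|_\infty\leq50e^{t/3}$.
\end{lemma}

\begin{proof}
We first note that for real $d\neq0$,
\begin{equation}\label{pointwise}
\sgn(d)\,w\,(d-\ell)\geq\tfrac14e^{-t}|d|-e^{-|d|/4}.
\end{equation}
If $d<0$ or $d\geq2\ell$, the left hand side is at least $w|d|/2\geq e^{-t}|d|/4$. Otherwise $0<d<2t$. The left hand side is then at least $-e^{-\ell}(\ell-d)_+\geq-e^{-1}e^{-d}$, while $\frac14e^{-t}d\leq\frac d4e^{-d/2}\leq e^{-1}e^{-d/4}$. Since $2/e<1$, \eqref{pointwise} follows.

Write $f=U-V$, where $U=U(x^1)$ and $V=V(x^2)$ are independent. For $r\in\R$ set
\[
R(r)=\E\,e^{-|U-r|/4}+\E\,e^{-|V-r|/4}=R_+(r)+R_-(r),
\]
where $R_+$ collects the contributions of the values of $U$ and $V$ above $r$, and $R_-$ the rest. Note that $\int_\R R=16$. We test \eqref{wls} with $g=\one_{U>r}-\one_{V>r}$. On the event $g\neq0$ we have $g=\sgn(U-V)$ and $|U-V|=|U-r|+|V-r|$. By \eqref{pointwise} and independence,
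\begin{equation}\label{cut}
e^{-t}\,\E\big[|U-V|\,\one_{g\neq0}\big]\leq4R_+R_-\leq R^2 .
\end{equation}

Choose a median of $U$ and a median of $V$, and call them $m_1\leq m_2$ in increasing order. For $m_1<r<m_2$, the expectation in \eqref{cut} is at least $(m_2-m_1)/4$. Taking square roots and integrating gives $\frac12e^{-t/2}(m_2-m_1)^{3/2}\leq16$, so that $m_2-m_1\leq11e^{t/3}$.

Next, add the same constant to $U$ and $V$ so that $m_2=0$, and let $r_*$ be the largest value taken by $U$ or $V$. For $0<r<r_*$, the number $\nu=\Pb(U>r)+\Pb(V>r)$ is positive, $R_+\leq\nu$, and the expectation in \eqref{cut} is at least $r\nu/2$. Hence $e^{-t}r\nu/2\leq\min(R^2,4\nu R)$, that is,
\[
\nu\leq2e^tR^2/r\qquad\text{and}\qquad 1\leq8e^tR/r .
\]
The function $G(r)=\int_r^\infty R$ therefore satisfies
\[
G\leq8\nu+4R_-\leq48\,e^tR^2/r .
\]
So $-(2\sqrt G)'=R/\sqrt G\geq(re^{-t}/48)^{1/2}$ on $(0,r_*)$. Since $G(0)\leq16$, integration gives $r_*^3\leq6912\,e^t$, and $r_*\leq19.5\,e^{t/3}$. The same argument, with $R_+$ and $R_-$ exchanged, applies below $m_1$. All values of $U$ and $V$ thus lie in an interval of length $50e^{t/3}$.
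\end{proof}

\subsection{Three or more marginals}

With three marginals, two potentials can together balance a third which is twice as large. This changes the exponent.

\begin{lemma}\label{many}
If $n\geq3$, then \eqref{wls} implies $\|f\|_\infty\leq9n^3e^{3t/4}$.
\end{lemma}

\begin{proof}
Let $\delta=e^{-t}/2$, so that $\delta\leq w\leq1$. Testing with $g=f$ and using the Cauchy--Schwarz inequality gives $\E[wf^2]\leq\E[w\ell^2]\leq1$. Write $f=f_0+V$, where $f_0=\E f$ and $V=\sum_iU_i$ is a sum of independent centered variables $U_i=U_i(x^i)$. Then
\begin{equation}\label{energy}
f_0^2+\sum_i\E U_i^2\leq\delta^{-1}.
\end{equation}
As $t\leq\delta^{-1/2}$, we have $|f_0-\ell|\leq B:=2\delta^{-1/2}$.

Let $r_*=\max_i\|U_i\|_\infty$ and suppose that $B<r<r_*$. Set
\[
g=\sum_i\sgn(U_i)\one_{|U_i|>r},\qquad W=Vg-B|g|,\qquad \nu=\sum_i\Pb(|U_i|>r)>0 .
\]
Since $W\leq(f-\ell)g$, we have $0\geq\E[wW]\geq\delta\,\E W-\E W_-$, where $W_-=\max(-W,0)$. By independence and centering, $\E[Vg]=\sum_i\E[|U_i|\one_{|U_i|>r}]\geq r\nu$. Consequently
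\begin{equation}\label{gain}
\delta(r-B)\nu\leq\E W_- .
\end{equation}

Let $M_i\geq M_i'$ be the two largest of the numbers $|U_j|$, $j\neq i$, and put
\[
D_i=(n-2)M_i'+B,\qquad \Psi_i(r)=D_i\one_{M_i\leq r<M_i+D_i}+(M_i+D_i)\one_{r<D_i}.
\]
We claim that
\begin{equation}\label{loss}
W_-\leq n\sum_i\one_{|U_i|>r}\Psi_i(r).
\end{equation}
Consider a point where $W<0$. By symmetry we may assume that $g>0$ there, and choose $i$ with $U_i>r$. Then
\[
0<W_-=g(B-V)\leq n(M_i+D_i-r).
\]
This proves \eqref{loss} if $M_i\leq r$ or if $r<D_i$. In the remaining case $M_i'<D_i\leq r<M_i$, so exactly one $j\neq i$ has $|U_j|>r$. As $g>0$, we must have $U_j>r$. But then $V-B\geq2r-D_i>0$, contradicting $W<0$.

Now $\Psi_i(r)$ is independent of $U_i$. Inserting \eqref{loss} in \eqref{gain} and dividing by $\nu$, we get $\delta(r-B)\leq n\sum_i\E\Psi_i(r)$. Moreover,
\[
\int_0^\infty r^2\Psi_i(r)\,dr\leq2D_i^2(M_i+D_i)^2\leq2n^4\sum_{j<k}(|U_j|+B)^2(|U_k|+B)^2 .
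\]
By \eqref{energy}, $\E(|U_j|+B)^2\leq9/\delta$, so by independence the right hand side has expectation at most $81n^6\delta^{-2}$. Therefore
\[
\frac\delta4(r_*-B)^4\leq\int_B^{r_*}\delta(r-B)r^2\,dr\leq81n^8\delta^{-2}.
\]
Whether or not $r_*>B$, we conclude that $r_*\leq B+4.25\,n^2\delta^{-3/4}$. Hence $\|f\|_\infty\leq|f_0|+nr_*\leq5n^3\delta^{-3/4}\leq9n^3e^{3t/4}$.
\end{proof}

\section{Derivatives of the potential and of the optimal cost}

The imaginary part of the nonlinear equation \eqref{opt} is again of the form \eqref{wls}. The two lemmas therefore control derivatives of every order.

\begin{theorem}\label{upper}
Consider $n\geq2$ discrete marginals and a cost $0\leq c\leq1$, without extra constraints. Let $T\geq1$ and $\rho=1/(20n^3L)$, with $L$ as in \eqref{L}. Then $F$, $\ga$ and $P$ extend holomorphically to the disc $|\tau-T|<\rho$, and for all $k\geq1$,
\[
\|F^{(k)}(T)\|_\infty\leq k!\,\rho^{-k},\qquad |P^{(k+1)}(T)|\leq\|\ga^{(k)}(T)\|_1\leq4\,(k-1)!\,\rho^{1-k}.
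\]
\end{theorem}

\begin{proof}
Since $1/L\leq3/e$, we have $\rho<0.01$. For $\tau=t+is$ in the disc, call a solution $F\in\A_{\mathbb C}$ of \eqref{opt} \emph{admissible} if $\|\im F\|_\infty<1$. In that case $\ga=e^{F-\tau c}$ has argument $\vartheta=\im F-sc$, with $|\vartheta|<\pi/3$. In particular $\re\ga\geq|\ga|/2$.

There is at most one admissible solution for each $\tau$. Indeed, if $F$ and $G$ are admissible, testing with $\overline{F-G}$ gives
\[
0=\sum_X|F-G|^2\int_0^1e^{G+\lambda(F-G)-\tau c}\,d\lambda,
\]
and each integral has positive real part. Similarly, $\re\sum_X\ga|g|^2>0$ for $g\neq0$, so the Jacobian of \eqref{opt} in $F$ is invertible. The set $\mathcal O$ of points of the disc having an admissible solution is thus open, and $F$ is holomorphic on it. It contains the real diameter.

We next bound admissible solutions. If $s\neq0$, the imaginary part of \eqref{opt} for real $g$ is \eqref{wls} with
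\[
\Pb\propto e^{\re F},\qquad \ell=tc,\qquad w=e^{-\ell}\,\frac{\sin\vartheta}{\vartheta},\qquad f=\frac ts\im F .
\]
Since $e^{\theta_nt}/t\leq1.03L$, Lemmas \ref{two} and \ref{many} give
\begin{equation}\label{imbound}
\|\im F\|_\infty\leq9n^3|s|\,e^{\theta_nt}/t\leq1/2 .
\end{equation}
If $s=0$ this also holds, as $F$ is then real by uniqueness. The $i$th marginal of $|\ga|$ lies between $\mu^i$ and $2\mu^i$, so that of $e^{\re F}$ lies between $\mu^i$ and $2e^t\mu^i$. A product measure equals the product of its marginals divided by the $(n-1)$th power of its mass. Hence $\re F$ is bounded uniformly on $\mathcal O$. By compactness and \eqref{imbound}, $\mathcal O$ is closed in the disc, and so it is the whole disc.

The $k$th Taylor coefficient of a holomorphic function $G$ on a disc of radius $\rho$ is at most $2\rho^{-k}\sup|\im G|$ in modulus, for $k\geq1$. This and \eqref{imbound} give the bound on $F^{(k)}$.

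Finally, let $h=c-F'$, so that $\ga'=-h\ga$. Equation \eqref{ode} with $g=\overline{F'}$ gives $\sum\ga|h|^2=\sum\ga hc$. Taking real parts, $\sum|\ga||h|^2\leq2\|\ga'\|_1$. As $\sum|\ga|\leq2$, the Cauchy--Schwarz inequality yields $\|\ga'\|_1^2\leq4\|\ga'\|_1$ throughout the disc. The remaining bounds follow from the Cauchy estimates and $P'=\sum c\ga$.
\end{proof}

\section{Examples}

Each example has two parts. We first make the potential vary quickly. We then add a light atom whose mass is shared mainly between two points with very different values of $F'$, which creates a complex singularity.

\subsection{Adding an atom}\label{atom}

Suppose that a finite set $J$ of new points is added to $X$. Extend $c$ to $J$, and extend the functions in $\A$ to $J$ by a linear rule which preserves constants. For $m>0$, consider the problem on $X\cup J$ with constraints
\begin{equation}\label{newcons}
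\sum_{X\cup J}g\ga=b(g)\quad\forall g\in\A,\qquad\sum_J\ga=m .
\end{equation}
Its potential has the form $F+\psi\one_J$ with $F\in\A$. The last constraint gives
\[
\psi=\log m-\log Z,\qquad Z=\sum_Je^{F-\tau c},
\]
and the others become
\begin{equation}\label{reduced}
\sum_Xg\,e^{F-\tau c}+\frac mZ\sum_Jg\,e^{F-\tau c}=b(g)\qquad\forall g\in\A .
\end{equation}
Conversely, a real solution of \eqref{reduced} for real $\tau$ produces a strictly positive feasible $\ga$, and hence gives the potential. The optimal cost is $P_m=b(F)+m\psi$. Since the total mass is $1$ for every $m$, we have $b(\partial_mF)+m\,\partial_m\psi=\sum\partial_m\ga=0$, and so
\begin{equation}\label{envelope}
\partial_mP_m=\psi .
\end{equation}

\begin{lemma}\label{winding}
Suppose that \eqref{reduced} has a holomorphic solution $F(\tau)$, real for real $\tau$, on a neighbourhood of the circle $|\tau-T|=r$. If $Z$ does not vanish on the circle and has nonzero winding number along it, then the radius of the problem \eqref{newcons} at $T$ is at most $r$.
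\end{lemma}

\begin{proof}
Otherwise the real analytic function $P_m$ extends holomorphically to a larger disc. Its derivative equals $b(F')-mZ'/Z$ at real points near $T+r$, and therefore on the whole circle. The integral of this function along the circle is $-2\pi im$ times the winding number, whereas the integral of $P_m'$ is zero.
\end{proof}

\subsection{A general construction}\label{general}

Fix $T\geq1$ and write $X=X^1\times Y$. Suppose that we are given:
\begin{enumerate}
\item a set $S\subset X$ such that restriction to $S$ is a bijection from $\A$ to $\R^S$;
\item a function $f\in\A$ with values in $\{0,1\}$ on $S$, such that $\Lambda:=\|f\|_\infty\geq T$;
\item a positive product measure $q=q^1\otimes\hat q$ on $X$, where $\hat q=q^2\otimes\dots\otimes q^n$;
\item points $y,y'\in Y$ with $\hat q_y=\hat q_{y'}$ and $f(\cdot,y')-f(\cdot,y)=\Lambda$.
\end{enumerate}
For $\sigma\in S$, let $g_\sigma\in\A$ equal $1$ at $\sigma$ and $0$ on the rest of $S$. Set $\ell=f$ on $S$ and $\ell=T$ elsewhere. We take the cost $c=\ell/T$ and the marginals of the probability measure
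\[
\ga^0=qe^{-\ell}/\bar q,\qquad \bar q=\sum_Xqe^{-\ell}.
\]

Now fix $x_0\in X^1$, and move a mass $m$ of the first marginal from $x_0$ to a new atom $*$. Set $c(*,y)=0$, $c(*,y')=1/T$ and $c(*,\cdot)=1$ elsewhere. The result is an $n$ marginal problem with $0\leq c\leq1$ and no extra constraints. It has the form \eqref{newcons}, with $J=\{*\}\times Y$ and the extension rule $g(*,\cdot)=g(x_0,\cdot)$. All error terms below will be controlled by
\begin{equation}\label{omega}
\omega=e^{-T}\sum_{\sigma\in S}\frac{\|g_\sigma\|_\infty\|g_\sigma\|_{L^1(q)}}{q_\sigma}
+e^{-T}\,\frac{\hat q(Y)}{\hat q_y}
+m\sum_{\sigma\in S}\frac{\|g_\sigma\|_\infty^2}{\ga^0_\sigma}+\frac1\Lambda .
\end{equation}
Some $\sigma\in S$ has first coordinate $x_0$, so $\omega<1$ ensures that $m$ is less than the mass of $x_0$.

\begin{proposition}\label{construction}
For each $k\geq1$ there are $\omega_k,\beta_k>0$, depending only on $k$, with the following property. If $\omega\leq\omega_k$, then at least one of the two problems with moved masses $m$ and $m/2$ has radius at most $4T/\Lambda$ at $T$ and satisfies
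\[
\|(F+\psi\one_J)^{(k)}(T)\|_\infty\geq\beta_k(\Lambda/T)^k,\qquad |P^{(k+1)}(T)|\geq\beta_k\,m\,(\Lambda/T)^{k+1}.
\]
\end{proposition}

\begin{proof}
In this proof $C$ and $O(\cdot)$ involve absolute constants, and the moved mass is any $m'\in[m/2,m]$. Let
\[
\Omega=\{z\in\mathbb C:\ |z|<5,\ |z-1-i\pi|>\tfrac12,\ |z-1+i\pi|>\tfrac12\}.
\]
This set contains the circle $|z|=4$ and the disc $|z|\leq1$, and $|1+e^{z-1}|$ is bounded below on it. For $z\in\Omega$ we look for a solution of \eqref{reduced} of the form
\[
\tau=T(1+z/\Lambda),\qquad F=\log(q/\bar q)+zf/\Lambda+\xi,\qquad \xi\in\A_{\mathbb C},\quad\|\xi\|_\infty\leq1 .
\]
On $X$ we then have $e^{F-\tau c}=\ga^0e^\zeta$, where $\zeta=\xi+z(f-\ell)/\Lambda$ satisfies $|\zeta|\leq11$ and equals $\xi$ on $S$.

Consider the terms of $\tilde Z=e^{-F(*,y)}Z$. The term at $y$ is $1$, and the term at $y'$ is $\exp(z-1+O(\|\xi\|_\infty+1/\Lambda))$. The moduli of the other terms add up to at most $Ce^{-T}\hat q(Y)/\hat q_y$. Thus
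\begin{equation}\label{Z}
\tilde Z=1+e^{z-1}+O(\|\xi\|_\infty+\omega).
\end{equation}
Hence there is an absolute constant $r_0\in(0,1/2)$ such that $Z\neq0$ and $\sum_J|e^{F-\tau c}|\leq C|Z|$ whenever $\|\xi\|_\infty<2r_0$ and $\omega\leq r_0$.

It suffices to test \eqref{reduced} with the basis $g_\sigma$. This gives $e^{\xi(\sigma)}=1-h_\sigma$, where
\[
h_\sigma=\frac1{\ga^0_\sigma}\Big[\sum_{X\setminus S}g_\sigma\ga^0(e^\zeta-1)+\frac{m'}Z\sum_Jg_\sigma e^{F-\tau c}\Big].
\]
For $x\notin S$ we have $\ga^0_x/\ga^0_\sigma\leq e^{1-T}q_x/q_\sigma$. So \eqref{omega} implies $\sum_\sigma\|g_\sigma\|_\infty|h_\sigma|\leq C\omega$, and in particular $|h_\sigma|\leq C\omega$. For small $\omega$, the map
\[
\xi\mapsto\sum_{\sigma\in S}\log(1-h_\sigma)\,g_\sigma
\]
is therefore holomorphic in $(\xi,z)$ and bounded by $C\omega$ for $\|\xi\|_\infty<2r_0$. By the Cauchy estimates it is a contraction of the ball $\|\xi\|_\infty\leq r_0$, uniformly in $z$. Its fixed point $\xi(z)$ is holomorphic on $\Omega$, is real for real $z$, satisfies $\|\xi\|_\infty\leq C\omega$, and solves \eqref{reduced}.

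By \eqref{Z}, for small $\omega$ the winding number of $\tilde Z$ along $|z|=4$ is that of $1+e^{z-1}$, namely $2$. The same holds for $Z=e^{F(*,y)}\tilde Z$. Lemma \ref{winding} gives the bound on the radius.

Let $a_j$ be the $j$th derivative of $\log(1+e^{z-1})$ at $0$. The first derivative $u$ of this function satisfies $u'=u(1-u)$. So $a_j$ is the value of an integer polynomial of degree $j$ at the transcendental number $1/(1+e)$, and $a_j\neq0$ for all $j\geq1$. On $|z|\leq1$, the potential at the point $(*,y)$ is
\[
F(*,y)+\psi=\log m'-\log\tilde Z=\log m'-\log(1+e^{z-1})+O(\omega).
\]
Its $k$th derivative in $z$ at $0$ is $-a_k+O(k!\,\omega)$, which proves the first inequality.

As $F(*,y)$ is affine in $z$ up to $O(\omega)$, we also have $\partial_z^{k+1}\psi=-a_{k+1}+O((k+1)!\,\omega)$ at $z=0$. Integrating \eqref{envelope} over $m'\in[m/2,m]$ gives, for small $\omega$,
\[
\big|P_m^{(k+1)}(T)-P_{m/2}^{(k+1)}(T)\big|\geq\tfrac14|a_{k+1}|\,m\,(\Lambda/T)^{k+1}.
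\]
The second inequality therefore holds for one of the two masses.
\end{proof}

In the next two subsections we give data with $\Lambda\leq e^T$ for which
\begin{equation}\label{goal}
\omega\leq C\big(\Lambda^{1/\theta_n}e^{-T}+m\Lambda^2+\Lambda^{-1}\big),
\end{equation}
where $C$ is an absolute constant.

\subsection{Two marginal optimal transport}

Let $T\leq N\leq e^T$ be an integer. Take $X^1=\{1,\dots,N\}$, $X^2=\{0,\dots,N\}$, $q\equiv1$ and
\[
S=\{(i,i-1),\,(i,i):1\leq i\leq N\},\qquad f(i,j)=j-i+1,\qquad y=0,\quad y'=N .
\]
The elements of $S$ are the edges of a path through all vertices of $X^1\sqcup X^2$. Conditions 1--4 of Section \ref{general} therefore hold, with $\Lambda=N$.

Removing an edge $\sigma$ splits the path in two. If $I$ is the part containing the $X^1$ endpoint of $\sigma$, then $g_\sigma(i,j)=\one_{i\in I}-\one_{j\in I}$. So $\|g_\sigma\|_\infty=1$ and $\|g_\sigma\|_{L^1(q)}\leq2N^2$. Also $|S|=2N$ and $\bar q\leq4N$, so that $\ga^0_\sigma\geq1/(4eN)$. We obtain
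\[
\omega\leq4N^3e^{-T}+2Ne^{-T}+8e\,mN^2+N^{-1},
\]
which is \eqref{goal} for $n=2$.

\begin{remark}
This example has quadratic cost and bounded support. Let $v_0,\dots,v_N$ be an orthonormal basis of $\R^{N+1}$. Place $j\in X^2$ at $v_j$, place $i\in X^1$ at $v_{i-1}+(1-1/T)v_i$, and place $*$ at $v_0+(1-1/T)v_N$. Then $c$ differs from half the squared distance by a constant.
\end{remark}

\subsection{Multi-marginal optimal transport}

It suffices to treat $n=3$, since any further marginals can be Dirac masses. Let $N\geq1$ be an integer with $T\leq2^N\leq e^T$, and let $X^1=X^2=X^3=\{0,\dots,N\}$. The set $S$ consists of $(0,0,0)$ and, for each \emph{level} $j=1,\dots,N$, the three points
\[
(j-1,j-1,j),\qquad(j,0,j),\qquad(0,j,j).
\]
Each $g\in\A$ can be written uniquely as $g_0+u_{x^1}+v_{x^2}+w_{x^3}$, with $u_0=v_0=w_0=0$. Its value at $(0,0,0)$ determines $g_0$, and its values at level $j$ then determine $w_j$, $u_j$ and $v_j$ in turn. So condition 1 holds. If $g_0=0$ and $g$ vanishes at level $j$, the recursion reads
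\begin{equation}\label{doubling}
u_j=v_j=-w_j=u_{j-1}+v_{j-1}.
\end{equation}
For $\sigma$ at level $j$, it follows that $g_\sigma$ has $g_0=0$ and $|u_l|,|v_l|,|w_l|\leq2^{l-j}$ for all $l$. The remaining basis function is $g_{(0,0,0)}=\one_{x^3=0}$.

We take $f=g_{(0,0,1)}$. By \eqref{doubling}, it has $w_l=-u_l=-v_l=2^{l-1}$ for $l\geq1$, and so $\Lambda=2^N$. Finally, we set
\[
q^1_j=q^2_j=q^3_j=\lambda_j:=2^{-\frac23j+\frac16\min(j,\,N-j)},\qquad y=(N,0),\quad y'=(0,N).
\]
Conditions 2--4 are then satisfied. The weights $\lambda_j$ decrease from $\lambda_0=1$ to $\lambda_N=\Lambda^{-2/3}$. The second term in their exponent is chosen to make the following three sums geometric. Indeed,
\[
\lambda_j\leq2^{-j/2},\qquad 2^j\lambda_j\leq\Lambda^{1/3}2^{-(N-j)/6},\qquad 4^{-j}\lambda_j^{-3}=2^{-\min(j,\,N-j)/2},
\]
and therefore
\begin{equation}\label{sums}
\sum_j\lambda_j\leq C,\qquad\sum_j2^j\lambda_j\leq C\Lambda^{1/3},\qquad\sum_j4^{-j}\lambda_j^{-3}\leq C .
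\end{equation}
The first two bounds show that $\bar q\leq q(X)\leq C$ and that, for $\sigma$ at level $j$,
\[
\|g_\sigma\|_\infty\leq3\cdot2^{-j}\Lambda,\qquad\|g_\sigma\|_{L^1(q)}\leq C\,2^{-j}\Lambda^{1/3},\qquad q_\sigma\geq\lambda_j^3,\qquad\ga^0_\sigma\geq\lambda_j^3/C .
\]
These estimates also hold for $\sigma=(0,0,0)$, with $j=0$. By the third bound in \eqref{sums},
\[
\omega\leq C\big(\Lambda^{4/3}e^{-T}+\Lambda^{2/3}e^{-T}+m\Lambda^2+\Lambda^{-1}\big),
\]
which is \eqref{goal} for $n\geq3$. Note that this example has only $O(T)$ atoms in each marginal.

\subsection{Sharpness of the rates}

\begin{theorem}\label{lower}
For each $k\geq1$ there are constants $\kappa_k,T_k>0$ with the following property. For all $n\geq2$ and $T\geq T_k$, there is a problem with $n$ discrete marginals, a cost $0\leq c\leq1$ and no extra constraints, whose radius at $T$ is at most $1/(\kappa_kL)$ and whose potential $F$ and optimal cost $P$ satisfy
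\[
\|F^{(k)}(T)\|_\infty\geq\kappa_kL^k,\qquad|P^{(k+1)}(T)|\geq\kappa_kT^{-2}L^{k-1}.
\]
\end{theorem}

\begin{proof}
Fix $\kappa\in(0,1)$ with $3C\kappa\leq\omega_k$, where $C$ is the constant in \eqref{goal}. For large $T$, choose a power of two $\Lambda$ between $\frac12\kappa e^{\theta_nT}$ and $\kappa e^{\theta_nT}$, and set $m=\kappa\Lambda^{-2}$. Once $T$ is large enough that $\Lambda\geq\max(T,1/\kappa)$, the examples above have $\omega\leq3C\kappa\leq\omega_k$. Since $\Lambda/T\geq\kappa L/2$ and $m(\Lambda/T)^2=\kappa T^{-2}$, the result follows from Proposition \ref{construction}.
\end{proof}

By Theorem \ref{upper}, the Taylor polynomial of degree $p$ approximates $F$ on a step $[T,T+h]$ with error at most $2(20n^3hL)^{p+1}$, provided $h\leq\rho/2$. In the worst case, no other polynomial does better by more than a constant factor.

\begin{corollary}\label{steps}
Fix $n\geq2$ and $p\geq0$. For all large $T$ there is a problem as in Theorem \ref{lower} such that, for every $h>0$ and every $\A$-valued polynomial $G$ of degree at most $p$,
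\[
\max_{T\leq\tau\leq T+h}\|F(\tau)-G(\tau)\|_\infty\gtrsim\min(1,hL)^{p+1},
\]
with a constant depending only on $n$ and $p$.
\end{corollary}

\begin{proof}
Take $k=p+1$ in Theorem \ref{lower}. Theorem \ref{upper} gives $\|F^{(p+2)}\|_\infty\lesssim L^{p+2}$ on $[T,T+1]$. Hence some coordinate of $F^{(p+1)}$ has modulus at least $\kappa_{p+1}L^{p+1}/2$ throughout an interval $[T,T+h_0]$ with $h_0\gtrsim1/L$. Apply to this coordinate of $F-G$ the finite difference of order $p+1$ with spacing $d=\min(h,h_0)/(p+1)$. It annihilates $G$, so by the mean value theorem it has modulus at least $\kappa_{p+1}(dL)^{p+1}/2$. It is also at most $2^{p+1}$ times the maximum in the statement.
\end{proof}

\begin{remark}
The corollary limits the length of a single step, and hence the mesh of a uniform grid. The examples depend on $T$, and we do not claim a matching lower bound on the total number of steps of an adaptive method.
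\end{remark}

\subsection{Martingale optimal transport}

Finally, we show that Theorem \ref{upper} has no analogue when the coupling $\ga(x,y)$ of two measures on $\R$ must also satisfy $\sum_y(y-x)\ga(x,y)=0$ for every $x$.

\begin{theorem}\label{mart}
For all $T\geq0$ and $r>0$ there is a martingale transport problem on $\R$ whose radius at $T$ is at most $r$. Its marginals have two and three atoms and admit a strictly positive martingale coupling, and its cost takes only the values $0$ and $1$.
\end{theorem}

\begin{proof}
Suppose first that $T>0$. Let $\alpha=\tanh(T/2)$ and $M>1$, and for small $m>0$ set
\[
\mu^1=\frac{\delta_{-\alpha}+\delta_\alpha}2,\qquad
\mu^2=\frac{1-m+mM}2\,\delta_{-1}+\frac{1-m-mM}2\,\delta_1+m\,\delta_M .
\]
Let $X=\{\pm\alpha\}\times\{\pm1\}$ and $J=\{\pm\alpha\}\times\{M\}$. We take $c=(1-xy/\alpha)/2$ on $X$ and $c=0$ on $J$. The marginal and martingale constraints together are equivalent to \eqref{newcons}, where $\A$ is spanned by $1,x,y,xy$ and $b$ takes the values $1,0,0,\alpha^2$ on these functions.

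For $m=0$, equation \eqref{reduced} says that $e^{F-\tau c}=(1+xy)/4$ on $X$. Since $(1+\alpha)/(1-\alpha)=e^T$, it has the entire solution
\[
F=F_0+\frac\tau2+\frac{(T-\tau)xy}{2\alpha},\qquad\text{for which}\qquad Z=2e^{F_0+\tau/2}\cosh\frac{M(T-\tau)}2,
\]
where $F_0$ is a real constant. On the circle $|\tau-T|=4/M$, the function $Z$ does not vanish, and it has winding number $2$ because of its zeros at $T\pm i\pi/M$.

The Jacobian of \eqref{reduced} at this solution is the Gram matrix of $1,x,y,xy$ for the positive measure $(1+xy)/4$ on $X$, so it is invertible. For small $m>0$, the implicit function theorem gives a holomorphic solution near the circle which is uniformly close to the one above. By local uniqueness it is real for real $\tau$, and so it yields a strictly positive martingale coupling. The winding number is still $2$, and by Lemma \ref{winding} the radius at $T$ is at most $4/M$.

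For $T=0$, we use the example constructed at the point $1/M$. Its radius at $0$ is at most $5/M$. In both cases the result follows by taking $M$ large.
\end{proof}

\end{document}
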